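\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\csg}{\texttt{CSG}}
\newcommand{\slot}{\texttt{SlotGreedy}}

\title{How Many Swaps Does It Take to Balance\\ Submodularity and Cost under a Growing Budget?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy algorithm for a monotone submodular function $f$ never revises a choice. When the cardinality budget grows by one it adds one element, and it is a $(1-\frac1e)$-approximation at every budget. If the objective is $f$ minus a linear cost $c$, the known algorithms keep only one of these two properties. The cost-scaled greedy algorithm of Nikolakaki, Ene and Terzi returns nested solutions of value at least $\frac12 f(\opt)-c(\opt)$, whereas the algorithms with the optimal coefficient $1-\frac1e$ start afresh for every budget.

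We ask how many elements an efficient algorithm must delete, as the budget grows, in order to close this gap. With no deletions, the coefficient $\frac12$ is optimal. One deletion per step gives $0.607$. For the coefficient $1-\frac1e-\epsilon$, $\Theta(\epsilon^{-1/2})$ deletions per step are necessary and sufficient, and the answer becomes $\Theta(\epsilon^{-1/4})$ if deletions are amortized over the steps. Our algorithms are randomized and run in polynomial time. The lower bounds hold for subexponentially many value queries and, unless $\mathrm{NP}=\mathrm{RP}$, for explicitly given coverage functions.
\end{abstract}

\section{Introduction}

The number of elements that one may select is often not fixed in advance. A team receives new positions one at a time, and a marketing campaign is allowed more seed users as it proceeds. Each new solution should then resemble the previous one, since removing an element means dismissing an expert or cancelling an agreement. For a monotone submodular objective $f$ this requirement is free: the greedy solutions are nested, and each has the best approximation ratio that an efficient algorithm can guarantee~\cite{NWF,NW,Feige}.

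Nikolakaki, Ene and Terzi~\cite{NET} model such applications by the objective
\[
g(Q)=f(Q)-c(Q),
\]
where $c$ is a non-negative linear cost. Their cost-scaled greedy algorithm (\csg) runs greedy on $f-2c$ and obtains $\frac12f(\opt)-c(\opt)$ under the constraint $|Q|\le k$. The distorted greedy algorithm~\cite{HFWK} improves the coefficient $\frac12$ to $1-\frac1e$ by using an objective that depends on $k$ and on the iteration. The case made for \csg{} in~\cite{NET} is its speed. It has a second advantage: its objective does not involve $k$, so its solutions are nested.

\spara{Conceptual contributions:} We ask whether the weaker coefficient is the price of this stability and, if so, how many deletions buy it back. Existing tools offer one compromise, which is to recompute the solution whenever $k$ has grown by a factor $1+\epsilon$. This loses $O(\epsilon)$ in the coefficient and deletes $O(1/\epsilon)$ elements per step on average, in bursts of order $k$. We determine the actual trade-off.

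\begin{center}
\begin{tabular}{ll}
\toprule
Deletions allowed & Best coefficient of an efficient algorithm\\
\midrule
none & $1/2$\\
$r\ge1$ in each step & $1-1/e-\Theta(r^{-2})$\\
$r\ge1$ per step, amortized & $1-1/e-\Theta(r^{-4})$\\
\bottomrule
\end{tabular}
\end{center}

\spara{Algorithmic contributions:} Our main tool replaces the instance by an explicit \emph{concave} function $P$, whose variables count greedy steps of different kinds. Any plan for how these counts change with $k$ can be carried out on the real instance, for all $k$ at once and with no additional deletions (Section~\ref{sec:slot}). A maximizer of $P$ that is rescaled to a nearby budget has only a second-order loss. This gives the rate $r^{-2}$, and the coefficient $0.607$ for $r=1$ (Section~\ref{sec:window}). For the rate $r^{-4}$ we show that the maximum of $P$ is almost linear in $k$ between any two budgets at which it has little value to spare (Section~\ref{sec:chord}).

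\spara{Hardness results:} The three matching lower bounds come from one family of instances (Section~\ref{sec:lower}). The first shows that no efficient method with nested solutions improves on \csg. This includes running greedy on any efficiently computable surrogate objective that is independent of $k$.

\section{Related work}

\spara{Submodular value minus cost:} For a single budget, the coefficient $1-\frac1e$ is due to Sviridenko, Vondr\'ak and Ward~\cite{SVW}. Simpler and faster algorithms followed~\cite{Feldman,HFWK}. Later work treats streams~\cite{KMFK}, procurement auctions~\cite{Deng} and Pareto frontiers of value and cost~\cite{VT}. To our knowledge, this literature has not studied the number of changes between the solutions for consecutive budgets.

\spara{Incremental maximization:} Nested solutions for all budgets have been studied for monotone objectives~\cite{BDGH,DKSW}. Bienkowski et al.~\cite{BBB} show that, with unlimited computation, such solutions can beat greedy for monotone submodular functions. Our question concerns efficient algorithms, for which it arises only when there are costs.

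\spara{Consistent submodular maximization:} Another line of work limits the number of changes while $k$ is fixed and the elements arrive one by one~\cite{D1,D2}. It includes recent models in which future arrivals are visible~\cite{Bal,Agg}. There the changes are caused by new elements. In our setting the whole instance is known from the start.

\spara{Techniques that we build on:} Guessing the cost of the optimum is from~\cite{SVW}. Finding one direction that satisfies the greedy inequality for several objectives, or else refuting the target values, is from Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ}. Spaeh and Miyauchi~\cite{SM} sample single elements from a linear program of a similar kind. Approximating a concave function by few chords is classical~\cite{Rote}. Our lower bounds use Feige's coverage instances~\cite{Feige} and hidden-set oracles in the style of~\cite{NW,MSV}. Kapralov, Post and Vondr\'ak~\cite{KPV} first combined several copies of Feige's instance to turn $1-\frac1e$ into $\frac12$, for online welfare maximization. Our bound for nested solutions joins this idea to a sequence of improving prices, as in one-way trading~\cite{EFKT}.

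\section{Problem definition}

Let $V$ be a set of $n$ elements, $f:2^V\to\mathbb{R}_{\ge0}$ a monotone submodular function given by a value oracle, and $c(Q)=\sum_{v\in Q}c(v)$ with $c(v)\ge0$. We assume $f(\emptyset)=0$, since adding a non-negative constant to $f$ preserves our guarantees. We write $f(v|Q)=f(Q\cup\{v\})-f(Q)$, $g=f-c$, and
\[
a=1-1/e.
\]
An algorithm outputs a \emph{sequence} $Q_0,Q_1,\dots,Q_n\subseteq V$ with $|Q_k|\le k$. In step $k$ it makes $d_k=|Q_{k-1}\setminus Q_k|$ \emph{deletions}.

\spara{Approximation guarantees:} The algorithm has \emph{coefficient} $\alpha\le1$ if, on every instance,
\begin{equation}\label{eq:coef}
\E[g(Q_k)]\ \ge\ \alpha f(O)-c(O)\qquad\text{for all $k$ and all $O\subseteq V$ with $|O|\le k$.}
\end{equation}
Let $r\ge0$ be a fixed integer. We seek the largest coefficient for each of two problems.

\begin{problem}[\textsc{Per-Step-$r$}]
Find a sequence with $d_k\le r$ for every $k$.
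\end{problem}

\begin{problem}[\textsc{Amortized-$r$}]
Find a sequence with $d_1+\dots+d_k\le rk$ for every $k$.
\end{problem}

For $r=0$, both problems ask for nested sets. In this case \csg{} has coefficient $\frac12$, because the analysis in~\cite{NET} uses nothing about $\opt$ except its size.

\section{The {\tt SlotGreedy} algorithm}\label{sec:slot}

\spara{Types:} A \emph{type} is a triple $\tau=(\ell_\tau,F_\tau,C_\tau)\in\{1,\dots,n\}\times[0,n]^2$. It is \emph{true} if some set $O$ has $|O|\le\ell_\tau$, $f(O)\ge F_\tau$ and $c(O)\le C_\tau$. A \emph{menu} is a finite set $M$ of types that contains $(1,0,0)$. For $x\in\mathbb{R}_{\ge0}^M$, let $|x|=\sum_\tau x_\tau$ and
\[
Y_x(u)=\sum_{\tau:\,F_\tau>u}\frac{x_\tau}{\ell_\tau},
\qquad
P(x)=\int_0^n\bigl(1-e^{-Y_x(u)}\bigr)\,du-\sum_{\tau\in M}C_\tau\frac{x_\tau}{\ell_\tau}.
\]
Think of $x_\tau$ as the number of greedy steps that do as well as a random element of a set of type $\tau$. The function $P$ is concave. For real $k\ge0$ and for $k\ge 1$, respectively, define
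\[
P^*(k)=\max_{|x|\le k}P(x),
\qquad
b(k)=\max_{\tau\in M:\,\ell_\tau\le k}\,(aF_\tau-C_\tau).
\]
Let $x^*(k)$ attain the first maximum. Taking $\ell_\tau$ steps of type $\tau$ alone gives $P=aF_\tau-C_\tau$, so $P^*(k)\ge b(k)\ge0$.

\spara{Schedules:} A \emph{schedule} is a list of \emph{slots}. Slot $i$ has a vector $\pi_i\in\mathbb{R}^M_{\ge0}$ with $|\pi_i|\le1$, and an interval $A_i$ of budgets at which it is \emph{active}. At most $k$ slots are active at budget $k$, and we write $x^k=\sum_{i:\,k\in A_i}\pi_i$. A slot \emph{expires} in step $k$ if it is active at $k-1$ but not at $k$.

\spara{Filling the slots:} Algorithm~\ref{alg} gives each slot a random type and at most one element. It fills the slots in increasing order of $F_\tau$, whatever the budgets at which they are active. The element of a slot must therefore be a good greedy step for many partial solutions at once. For a slot $i$ of type $\tau$, it is drawn from a vector $p\ge0$ that satisfies
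\begin{equation}\label{eq:lp}
\sum_v p_v\le1,\qquad
\sum_v p_v\,c(v)\le\frac{C_\tau}{\ell_\tau},\qquad
\sum_v p_v\,f(v|Q_k)\ge\frac{F_\tau-f(Q_k)}{\ell_\tau}\quad\forall k\in A_i.
\end{equation}
We cannot tell which types are true. The algorithm starts with all types on a grid, and it removes a type when~\eqref{eq:lp} turns out to be infeasible for it.

\begin{algorithm}[t]
\textbf{Input:} $V$, $f$, $c$, accuracy $\eta$, a routine that computes schedules.\\
\textbf{Output:} Sets $Q_1,\dots,Q_n$.
\begin{algorithmic}[1]
\STATE discard every $v$ with $c(v)\ge(a-\eta)f(\{v\})$; if no element remains, return empty sets
\STATE rescale $f$ and $c$ by a common factor so that $\max_v f(\{v\})=1$
\STATE $\gamma\gets1/\lceil4/\eta^2\rceil$; \ $M\gets$ all types $\tau$ with $F_\tau,C_\tau\in\gamma\mathbb{Z}$
\STATE draw $J$ uniformly from $\{1,\dots,n|M|/\gamma\}$
\FOR{each of $J$ rounds}
  \STATE compute a schedule for $M$; \ $Q_k\gets\emptyset$ for all $k$
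  \STATE independently give each slot $i$ a type drawn from $\pi_i$ (none with probability $1-|\pi_i|$)
  \FOR{each slot $i$ that has a type $\tau$, in non-decreasing order of $F_\tau$}
    \IF{\eqref{eq:lp} has a solution $p$}
      \STATE draw $v$ from $p$ (none with probability $1-\sum_vp_v$) and add it to $Q_k$ for all $k\in A_i$
    \ELSE
      \STATE remove $\tau$ from $M$; \ $Q_k\gets\emptyset$ for all $k$; \ end the round, which has \emph{failed}
    \ENDIF
  \ENDFOR
\ENDFOR
\RETURN $Q_1,\dots,Q_n$
\end{algorithmic}
\caption{The \slot{} algorithm.}\label{alg}
\end{algorithm}

\begin{thm}\label{thm:slot}
Let $0<2\eta<\lambda\le1$. Suppose that, for every menu, the routine returns a schedule with $P(x^k)\ge\lambda b(k)-\gamma$ for $k=1,\dots,n$. Then Algorithm~\ref{alg} has coefficient $\lambda a-2\eta$. On every run, $d_k$ is at most the number of slots of the last schedule that expire in step $k$.
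\end{thm}

The proof is in Appendix~\ref{app:slot}. It remains to design schedules, and this task no longer involves $f$.

\spara{Running time:} The size of the menu and the number of rounds are polynomial in $n$ and $1/\eta$. Each round computes one schedule and solves at most one linear program per slot. Both schedules below can be computed, up to the additive error $\gamma$, in polynomial time. We have not tried to optimize the polynomial.

\section{The {\tt sliding-window} schedule}\label{sec:window}

For \textsc{Per-Step-$r$} with $r\ge1$ we keep the slots in a queue. Slot $i$ is active at budget $k$ when
\[
rk<i\le(r+1)k.
\]
Exactly $k$ slots are active at budget $k$, and at most $r$ expire in each step. Slot $i$ is tuned to a single budget $\kappa_i$:
\[
\pi_i=\frac{x^*(\kappa_i)}{\kappa_i},
\qquad
\frac1{\kappa_i}=\rho\int_{i-1}^{i}\frac{dz}{z},
\qquad
\rho=r(r+1)\ln\Bigl(1+\frac1r\Bigr).
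\]
While the slot is active, the budget is within a factor $1+O(1/r)$ of $\kappa_i$. The loss caused by this mismatch is quadratic.

\begin{lem}\label{lem:scale}
For $\kappa>0$ and $0<t\le2$ we have $P(t\,x^*(\kappa))\ge\bigl(1-(1-t)^2\bigr)P^*(t\kappa)$.
\end{lem}

\begin{thm}\label{thm:window}
Let $r\ge1$ and $\lambda_r=r(r+1)\ln^2(1+\frac1r)$, which is at least $1-\frac1{12r^2}$. For every $\epsilon>0$, there is a polynomial-time algorithm for \textsc{Per-Step-$r$} with coefficient $\lambda_r(1-\frac1e)-\epsilon$.
\end{thm}

This gives the coefficient $0.607$ for $r=1$ and $0.623$ for $r=2$, while $1-\frac1e\approx0.632$. Both statements are proved in Appendix~\ref{app:window}.

\section{The {\tt chord} schedule}\label{sec:chord}

For \textsc{Amortized-$r$} we choose integer \emph{breakpoints}. Between consecutive breakpoints $p<q$, the vector $x^k$ moves linearly from $x^*(p)$ to $x^*(q)$. This takes $O(q)$ deletions, and $P(x^k)$ stays above the corresponding chord of $P^*$.

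To follow a general concave function within a factor $1-\epsilon$, one needs order $\epsilon^{-1/2}$ chords per doubling of $k$. However, we only have to stay close to or above $b$, so accuracy matters only where $P^*$ is close to $b$. Call $k$ \emph{$\sigma$-tight} if $b(k)\ge(1-\sigma)P^*(k)$. Let $\mu_k\ge0$ be a Lagrange multiplier of the constraint $|x|\le k$. Thus $\mu_k|x^*(k)|=\mu_kk$ and
\begin{equation}\label{eq:dual}
P(x)\le P^*(k)+\mu_k(|x|-k)\qquad\text{for all }x\ge0.
\end{equation}
In particular, $\mu_k$ is a supergradient of the concave function $P^*$ at $k$, and it is non-increasing in $k$. The key fact is that all tight budgets have nearly the same multiplier.

\begin{lem}\label{lem:flat}
If $0<\sigma\le1$ and $k<k'$ are both $\sigma$-tight, then $k(\mu_k-\mu_{k'})\le12\sqrt\sigma\,P^*(k')$.
\end{lem}

Within one doubling, the slope of $P^*$ therefore changes by only $O(\sqrt\sigma)\,P^*(k)/k$ across the region where we need accuracy $\sigma$. There, $O(\sigma^{-1/4})$ chords suffice. Appendix~\ref{app:chord} proves the lemma and the resulting theorem.

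\begin{thm}\label{thm:chord}
For every $\epsilon\in(0,\frac12]$, there is a polynomial-time algorithm with coefficient $1-\frac1e-\epsilon$ for \textsc{Amortized-$r$} with $r=O(\epsilon^{-1/4})$.
\end{thm}

\section{Lower bounds}\label{sec:lower}

Call a randomized algorithm \emph{efficient} in either of two cases: it makes $2^{o(n)}$ value queries, or it runs in polynomial time on explicitly given coverage functions. In the second case we assume $\mathrm{NP}\ne\mathrm{RP}$.

\begin{thm}\label{thm:lower}
Suppose that an efficient algorithm has coefficient $\alpha$.
\begin{enumerate}
\item[(i)] If it makes no deletions, then $\alpha\le\frac12$.
\item[(ii)] If it solves \textsc{Per-Step-$r$} with $r\ge1$, then $\alpha\le1-\frac1e-(56r)^{-2}$.
\item[(iii)] If it solves \textsc{Amortized-$r$} with $r\ge1$, then $\alpha\le1-\frac1e-(2048r^2)^{-2}$.
\end{enumerate}
These bounds hold even if deletions are limited only in expectation, and~\eqref{eq:coef} is required only for a set $O$ that maximizes $g$ subject to $|O|\le k$.
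\end{thm}

Each hard instance has several groups of elements. Every group hides a set of value $1$, and larger hidden sets are cheaper. An efficient algorithm finds none of them, so all it can do is decide how much to buy from each group. In (i), the sizes are far apart, and what is bought for a small budget is overpriced at the large ones. In (ii), two nearby budgets require almost disjoint solutions. In (iii), a slightly convex price curve forces this to happen $4r$ times within one doubling. The proof is in Appendix~\ref{app:lower}.

\section{Conclusions}

Once elements have costs, an efficient algorithm cannot have both nested solutions and the coefficient $1-\frac1e$. Among the efficient algorithms with nested solutions, \csg{} is optimal. A single deletion per step recovers more than four fifths of the difference between $\frac12$ and $1-\frac1e$. The remainder decays as $r^{-2}$ under a per-step limit and as $r^{-4}$ under an amortized limit. We have not determined the leading constants, nor whether deterministic algorithms attain the same rates.

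\appendix

\section{Analysis of Algorithm~\ref{alg}}\label{app:slot}

After line 2, every set of remaining elements has value and cost at most $n$. We begin with a single round.

\begin{lem}\label{lem:round}
Fix the menu and the schedule of a round, and let $\phi$ be the probability that the round fails. At the end of the round, $\E[g(Q_k)]\ge P(x^k)-n\phi$ for every $k$.
\end{lem}

\begin{proof}
Fix $k$ and condition on the types of the slots. Define the \emph{score} $s$ to be $f(Q_k)$ until the round fails, and $n$ from then on. After a failure, imagine that the remaining slots are processed without drawing elements.

Processing a slot that is not active at $k$ does not decrease the score. Processing an active slot of type $\tau$ changes $s$ to a value $s'$ with
\[
\E[s'\mid\text{history}]\ \ge\ \Bigl(1-\frac1{\ell_\tau}\Bigr)s+\frac{F_\tau}{\ell_\tau}.
\]
If the round fails at this slot or has failed before, this holds because $s'=n$. Otherwise it is the last constraint of~\eqref{eq:lp}. The right-hand side is affine and non-decreasing in $s$. Hence the expected final score is at least the result of applying the maps $z\mapsto(1-1/\ell_\tau)z+F_\tau/\ell_\tau$ of the active slots in order, starting from $z=0$.

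To evaluate this result, let each active slot of type $\tau$ \emph{fire} independently with probability $1/\ell_\tau$. The result is the expected value of $F_\tau$ for the last slot that fires, counted as $0$ if none does. Because of the processing order, this is the largest $F_\tau$ among the slots that fire.

Now remove the conditioning. Slot $i$ fires with a type satisfying $F_\tau>u$ with probability $Y_{\pi_i}(u)$, independently of the other slots. So the expected final score is at least
\[
\int_0^n\Bigl(1-\prod_{i:\,k\in A_i}\bigl(1-Y_{\pi_i}(u)\bigr)\Bigr)du
\ \ge\ \int_0^n\bigl(1-e^{-Y_{x^k}(u)}\bigr)du.
\]
By~\eqref{eq:lp}, the elements drawn for the active slots have expected total cost at most $\sum_\tau C_\tau x^k_\tau/\ell_\tau$. Finally, $g(Q_k)$ is at least the final score, minus this total cost, minus $n$ if the round failed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slot}]
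Unless the last round fails, $Q_k$ consists of the elements held by the slots that are active at $k$. If it fails, all the sets are empty. This gives $|Q_k|\le k$ and the bound on $d_k$.

\spara{True types are never removed.} If $O$ shows that $\tau$ is true, put $p_v=1/\ell_\tau$ for $v\in O$. This satisfies~\eqref{eq:lp}, since $\sum_{v\in O}f(v|Q)\ge f(O)-f(Q)$ for every $Q$. Let $B(k)$ be the maximum of $af(O)-c(O)$ over sets of at most $k$ remaining elements. Rounding the value of a maximizer down to the grid, and its cost up, gives a true type. Therefore $b(k)\ge B(k)-2\gamma$ in every round.

\spara{The last round rarely fails.} Let $M_0$ be the initial menu, and imagine running all $n|M_0|/\gamma$ rounds. At most $|M_0|$ of them fail, and $J$ is independent of them. So round $J$ fails with probability at most $\gamma/n$. Averaging Lemma~\ref{lem:round} over $J$ and the earlier rounds gives
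\[
\E[g(Q_k)]\ \ge\ \lambda(B(k)-2\gamma)-2\gamma\ \ge\ \lambda B(k)-\eta^2.
\]

\spara{Removing the additive error.} The remaining element of value $1$ costs less than $a-\eta$, so $B(k)\ge\eta$ for $k\ge1$. Hence $\E[g(Q_k)]\ge(\lambda-\eta)B(k)$. Let $O$ be any set of at most $k$ elements of the original instance. By submodularity, dropping its discarded elements does not decrease $(a-\eta)f(O)-c(O)$, so this quantity is at most $B(k)$. We conclude that
\[
\E[g(Q_k)]\ \ge\ (\lambda-\eta)\bigl((a-\eta)f(O)-c(O)\bigr)\ \ge\ (\lambda a-2\eta)f(O)-c(O).
\]
If no element remains, then $B(k)=0$ and the same conclusion holds for the empty sets.
\end{proof}

\section{Analysis of the {\tt sliding-window} schedule}\label{app:window}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Write $x=x^*(\kappa)$, $\mu=\mu_\kappa$ and $Y=Y_x$, where $\mu_\kappa$ is the multiplier in~\eqref{eq:dual}. That inequality shows that $P(tx)-t\mu\kappa$ is maximized at $t=1$. Its derivative vanishes there, which means that $\sum_\tau C_\tau x_\tau/\ell_\tau=\int Ye^{-Y}du-\mu\kappa$. Consequently
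\[
P(tx)=\int_0^n\psi_{Y(u)}(t)\,du+t\mu\kappa,
\qquad\text{where}\quad
\psi_y(t)=1-e^{-ty}-tye^{-y}.
\]
We have $\psi_y(0)=\psi_y'(1)=0$. So the quadratic $(2t-t^2)\psi_y(1)$ agrees with $\psi_y$ at $0$, and to first order at $1$. By the error formula for Hermite interpolation, there is a $\xi$ such that
\[
\psi_y(t)-(2t-t^2)\psi_y(1)=\tfrac16\,y^3e^{-\xi y}\,t(t-1)^2\ \ge\ 0.
\]
Let $I=\int\psi_{Y(u)}(1)\,du=P^*(\kappa)-\mu\kappa$. Since $0\le2t-t^2\le1$,
\[
P(tx)\ \ge\ (2t-t^2)(I+t\mu\kappa)\ \ge\ (2t-t^2)P^*(t\kappa),
\]
where the last step uses~\eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Fix $k$, and put $t_i=k/\kappa_i$ for the active slots $rk<i\le(r+1)k$. Then $t_i\le\rho/r\le2$, and $x^k$ is the average of the $k$ vectors $t_ix^*(\kappa_i)$. By the definition of $\kappa_i$ and by Jensen's inequality,
\[
\frac1k\sum_it_i=\rho\int_{rk}^{(r+1)k}\frac{dz}z=\lambda_r,
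\qquad
\frac1k\sum_it_i^2\le k\rho^2\int_{rk}^{(r+1)k}\frac{dz}{z^2}=\frac{\rho^2}{r(r+1)}=\lambda_r.
\]
Concavity of $P$ and Lemma~\ref{lem:scale} now give
\[
P(x^k)\ \ge\ \frac1k\sum_i(2t_i-t_i^2)\,P^*(k)\ \ge\ \lambda_r\,b(k).
\]

The routine does not need exact maximizers. With the intervals $A_i$ fixed, $\min_k\bigl(P(x^k)-\lambda_rb(k)\bigr)$ is a concave function of the vectors $\pi_i$. Its domain is a product of simplices and its Lipschitz constant is polynomial. We have just shown that its maximum is non-negative, so the projected subgradient method reaches the value $-\gamma$ in polynomial time. Now apply Theorem~\ref{thm:slot} with a small enough $\eta\le\epsilon/2$.

For the estimate of $\lambda_r$, let $w=\frac12\ln(1+\frac1r)\le\frac1{2r}$. Then $\lambda_r=(w/\sinh w)^2\ge e^{-w^2/3}\ge1-\frac1{12r^2}$.
\end{proof}

\section{Analysis of the {\tt chord} schedule}\label{app:chord}

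\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $\tau=(\ell,F,C)$ attain $b(k)$, and let $\tau'$ attain $b(k')$. Let $z$ be the vector with $z_\tau=\ell$ and all other coordinates zero, and define $z'$ from $\tau'$ in the same way. Put $Z=P^*(k')\ge P^*(k)$ and $h=\sqrt\sigma$. Since $b(k)\ge0$, we have $C\le aF$, and so
\[
Z\ \ge\ P(z/2)\ \ge\ (1-e^{-1/2}-a/2)F\ \ge\ F/13.
\]

First, use slightly less of type $\tau$ at budget $k$. From $e^h-1\le h+h^2$ and~\eqref{eq:dual},
\[
b(k)-\frac Fe(h+h^2)+hC\ \le\ P((1-h)z)\ \le\ P^*(k)-hk\mu_k.
\]

Second, add a little of type $\tau$ at budget $k'$. Since $Y_{z'}\le1$, adding $hz$ to $z'$ raises the integrand of $P$ by at least $(1-e^{-h})/e\ge(h-h^2)/e$ at every $u<F$. Also $|z'+hz|\le k'+hk$. By~\eqref{eq:dual},
\[
b(k')+\frac Fe(h-h^2)-hC\ \le\ P(z'+hz)\ \le\ P^*(k')+hk\mu_{k'}.
\]

When we add the two inequalities, the terms $hF/e$ and $hC$ cancel. Tightness then gives
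\[
hk(\mu_k-\mu_{k'})\ \le\ 2\sigma Z+2h^2F/e\ \le\ (2+26/e)\,\sigma Z\ \le\ 12\sigma Z.\qedhere
\]
\end{proof}

For integers $p<q$ and $k=(1-\theta)p+\theta q$ between them, the \emph{chord value} at $k$ is $(1-\theta)P^*(p)+\theta P^*(q)$.

\begin{lem}\label{lem:break}
For every integer $L\ge1$, there are $O(\epsilon^{-1/4})$ breakpoints in $[L,2L]$, including $L$ and $2L$, such that the chords between consecutive breakpoints have value at least $(1-\epsilon)b(k)$ at every integer $k\in[L,2L]$.
\end{lem}

\begin{proof}
Let $Z=P^*(2L)$. Since $P^*$ is concave and non-decreasing with $P^*(0)=0$, we have $Z/2\le P^*\le Z$ on $[L,2L]$. Combining the supergradient inequalities at $p$ and $q$ with weights $1-\theta$ and $\theta$ shows that $P^*(k)$ exceeds the chord value by at most
\begin{equation}\label{eq:chorderr}
\theta(1-\theta)(q-p)(\mu_p-\mu_q)\ \le\ \tfrac14(q-p)(\mu_p-\mu_q).
\end{equation}

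Let $\sigma$ run through $1,\frac12,\frac14,\dots$, stopping at the first value that is at most $2\epsilon$. Let $I_\sigma$ be the smallest interval that contains all the $\sigma$-tight integers of $[L,2L]$; it may be empty. By Lemma~\ref{lem:flat}, $\mu_k$ varies by at most $12\sqrt\sigma Z/L$ on $I_\sigma$.

Put $m=\lceil4\sigma^{-1/4}\rceil$. Cut $[L,2L]$ into $m$ equal parts, and do the same with the interval spanned by $\mu_k$ on $I_\sigma$. Group the integers $k\in I_\sigma$ by the pair of parts that contain $k$ and $\mu_k$. Since $\mu_k$ is monotone, there are fewer than $2m$ groups, and each consists of consecutive integers. Make the first and last integer of each group a breakpoint. Summed over $\sigma$, this creates $O(\epsilon^{-1/4})$ breakpoints. They include $L$ and $2L$, because every budget is $1$-tight.

An integer $k\in I_\sigma$ either is a breakpoint or lies between two consecutive breakpoints of its group. By~\eqref{eq:chorderr}, its chord value is at least
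\[
P^*(k)-\frac14\cdot\frac Lm\cdot\frac{12\sqrt\sigma Z}{Lm}\ \ge\ P^*(k)-\frac{\sigma Z}4\ \ge\ \Bigl(1-\frac\sigma2\Bigr)P^*(k).
\]
Given $k$, take the smallest $\sigma$ in the list for which $k$ is $\sigma$-tight. If this is the last value in the list, the right-hand side is at least $(1-\epsilon)b(k)$. Otherwise $k$ is not $\frac\sigma2$-tight, and the right-hand side exceeds $b(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chord}]
Apply Lemma~\ref{lem:break} to every power of two $L\le n$. Let $p<q$ be consecutive breakpoints, and let $k=(1-\theta)p+\theta q$ be an integer between them. At budget $k$ there are positions $j=1,\dots,k$, and position $j$ carries the vector
\[
w_j\frac{x^*(q)}q+(1-w_j)\frac{x^*(p)}p,
\qquad w_j=\min\{1,\max\{0,\theta q-j+1\}\}.
\]
At a breakpoint, the definitions from its two sides agree. A slot is a maximal run of budgets during which one position keeps the same vector.

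We have $\sum_jw_j=\theta q$ and $\sum_j(1-w_j)=(1-\theta)p$. Thus $x^k=(1-\theta)x^*(p)+\theta x^*(q)$, and $P(x^k)\ge(1-\epsilon)b(k)$ by concavity.

The quantity $\theta q$ grows by more than $1$ in each step. Hence each $w_j$ changes at most twice between $p$ and $q$, and at most $2q$ slots expire there. The steps in $(L,2L]$ therefore have $O(\epsilon^{-1/4}L)$ expirations, and the first $k$ steps have $O(\epsilon^{-1/4}k)$.

To compute such a schedule, replace each $x^*(k)$, for integers $k\le2n$, by a feasible vector that is optimal within $\gamma/2$. Call a pair $p<q$ admissible if the chord formed from these vectors is at least $(1-\epsilon)b(k)-\gamma$ at all integers $k\in[p,q]$. The pairs of Lemma~\ref{lem:break} are admissible, with a margin of $\gamma/2$ for numerical error. So a shortest path of admissible pairs from $L$ to $2L$ has $O(\epsilon^{-1/4})$ edges, and we use its vertices as the breakpoints. Theorem~\ref{thm:slot} with $\lambda=1-\epsilon$ and $\eta=\epsilon/6$ gives a coefficient of at least $a-\epsilon$.
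\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

\subsection{From algorithms to vectors}

\begin{lem}\label{lem:transfer}
Fix rationals $0<k_1<\dots<k_T$ and reals $C_1,\dots,C_T\ge0$. If there is an efficient algorithm with coefficient $\alpha$ as in Theorem~\ref{thm:lower}, then there are vectors $y^1,\dots,y^T\in\mathbb{R}^T_{\ge0}$ such that:
\begin{enumerate}
\item[(a)] $\sum_ik_iy^j_i\le k_j$ for all $j$;
\item[(b)] $1-\exp(-\sum_iy^j_i)-\sum_iC_iy^j_i\ge\alpha-C_j$ for all $j$;
\item[(c)] the numbers $D_j=\sum_ik_i\max\{0,y^j_i-y^{j+1}_i\}$, for $j<T$, satisfy $D_j\le r(k_{j+1}-k_j)$ in the case of \textsc{Per-Step-$r$}, and $\sum_jD_j\le rk_T$ in the case of \textsc{Amortized-$r$}.
\end{enumerate}
\end{lem}

\begin{proof}
The statement does not change when all the $k_j$ are scaled, so let them be integers. Condition (a) defines a compact set. It therefore suffices to obtain (b) up to an arbitrarily small error, and for the same reason we may take the $C_j$ to be rational. Fix a small $\eta>0$.

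\spara{The instance.} For an integer $N$, let $m_j=k_jN$. The ground set is a disjoint union of groups $V_1,\dots,V_T$. Each element of $V_j$ costs $C_j/m_j$, and
\[
f(S)=1-\prod_{j}\bigl(1-h_j(S\cap V_j)\bigr),
\]
where $h_j:2^{V_j}\to[0,1]$ is monotone and submodular with $h_j(\emptyset)=0$. Every marginal gain of $f$ is a product of non-negative factors that are non-increasing in $S$. So $f$ is monotone and submodular.

Let $y_j(S)=|S\cap V_j|/m_j$. Call $S$ \emph{typical} if $h_j(S\cap V_j)\le1-e^{-y_j(S)}+\eta$ for all $j$. A typical set has $f(S)\le1-\exp(-\sum_jy_j(S))+T\eta$. Below we find an instance, possibly random, with two properties:
\begin{itemize}
\item each $V_j$ contains a set $O_j$ of $m_j$ elements with $h_j(O_j)=1$;
\item with probability at least $1-\eta$, the outputs $Q_{m_1},\dots,Q_{m_T}$ are all typical.
\end{itemize}

Given such an instance, put $y^j_i=\E[y_i(Q_{m_j})]$. Then (a) follows from $|Q_{m_j}|\le m_j$, and (c) follows from $ND_j\le\E|Q_{m_j}\setminus Q_{m_{j+1}}|$. Let $O$ maximize $g$ at budget $m_j$. Then $g(O)\ge g(O_j)=1-C_j$ and $f(O)\le1$, so
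\[
\E[g(Q_{m_j})]\ \ge\ \E[g(O)-(1-\alpha)f(O)]\ \ge\ \alpha-C_j.
\]
By typicality and Jensen's inequality, (b) holds up to an error of $(T+1)\eta$.

\spara{Value queries.} Let $|V_j|=Rm_j$ with $R=\lceil2\ln(1/\eta)/\eta\rceil$, so that $n=\Theta(N)$. Let $O_j$ be a uniformly random subset of $V_j$ of size $m_j$. Define $\chi(z)=e^{-z}$ on $[0,\eta]$ and $\chi(z)=e^{-\eta}(1+\eta-z)$ on $[\eta,1]$. This function is positive, decreasing and convex, with $\chi(z)\le e^{-z}$ and $\chi(1)\le\eta$. For $S\subseteq V_j$, put
\[
h_j(S)=\min\Bigl\{1,\frac{1-e^{-|S\setminus O_j|/m_j}\,\chi(|S\cap O_j|/m_j)}{1-\eta}\Bigr\},
\qquad
\bar h_j(S)=\min\Bigl\{1,\frac{1-e^{-|S|/m_j}}{1-\eta}\Bigr\}.
\]
Both functions are monotone and submodular, by the product argument above and because truncation preserves these properties. We have $h_j(O_j)=1$ and $\bar h_j(S)\le1-e^{-|S|/m_j}+\eta$.

The two functions agree if $|S\cap O_j|\le\eta m_j$, and both equal $1$ if $|S|\ge m_j\ln(1/\eta)$. A fixed smaller set has $\E|S\cap O_j|\le\eta m_j/2$. By Hoeffding's inequality for sampling without replacement, the two functions differ on it with probability at most $e^{-\eta^2m_j/2}=e^{-\Omega(n)}$.

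Fix the coins of the algorithm and run it on the instance built from the $\bar h_j$, which does not depend on the sets $O_j$. By a union bound, with probability $1-o(1)$ we have $h_j=\bar h_j$, for all $j$, on all of its $2^{o(n)}$ queries and outputs. In that event the run on the real instance is identical, and its outputs are typical. So a large $N$ gives the required instance.

\spara{Coverage functions.} We use Feige's theorem~\cite{Feige} in the form stated in~\cite[Section 2]{KPV}. For all constants $c_0,\eta'>0$, given a set system on a universe $U$ and an integer $N$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item \textsc{Yes}: some $N$ sets cover $U$.
\item \textsc{No}: any $\ell\le c_0N$ sets cover at most a fraction $1-(1-1/N)^\ell+\eta'$ of $U$.
\end{itemize}
Take $c_0=\ln(1/\eta)$ and $\eta'=\eta/2$. Inputs with bounded $N$ can be solved by enumeration, so let $N$ be large. Then, in the \textsc{No} case, any $\ell$ sets cover at most a fraction $1-e^{-\ell/N}+\eta$. This holds for every $\ell$, as it is trivial for $\ell>c_0N$.

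Let $V_j$ consist of $k_j$ copies of the set system on disjoint copies of $U$. Let $h_j$ be the covered fraction of the union $U_j$ of these copies. Then $f$ is the fraction of $U_1\times\dots\times U_T$ covered by the corresponding cylinder sets. Up to scaling, it is a coverage function of polynomial size.

In the \textsc{Yes} case the sets $O_j$ exist. In the \textsc{No} case every set is typical, by concavity of $1-e^{-z}$. Consider the test that runs the algorithm and accepts if some output is not typical. It never accepts a \textsc{No} input. If it accepted every \textsc{Yes} input with probability above $\eta$, we would have $\mathrm{NP}=\mathrm{RP}$. So some \textsc{Yes} input gives the required instance.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\spara{Part (i).} Apply Lemma~\ref{lem:transfer} with $r=0$, $k_j=T^j$ and $C_j=(T-j+1)/(2T)$. By (c), $y^j_i$ is non-decreasing in $j$. By (a), $\sum_{i>j}y^j_i\le1/T$.

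Let $u_j=(T-j+\frac12)/T$, so that $C_i$ is the average of $u_i,\dots,u_T$. For $u>0$, the tangent inequality gives $1-e^{-Y}\le\varphi(u)+uY$, where $\varphi(u)=1-u+u\ln u$. Hence (b) implies
\[
\alpha\ \le\ C_j+\varphi(u_j)+\frac1T+\sum_{i\le j}(u_j-C_i)\,y^j_i.
\]
Average this over $j$. For fixed $i$, the numbers $u_j-C_i$ with $j\ge i$ are decreasing and sum to zero, while the $y^j_i$ are non-decreasing. By Chebyshev's sum inequality, $\sum_{j\ge i}(u_j-C_i)y^j_i\le0$. Letting $T\to\infty$, we obtain
\[
\alpha\ \le\ \frac14+\int_0^1\varphi(u)\,du\ =\ \frac12.
\]

\spara{An inequality for parts (ii) and (iii).} Suppose that $\alpha\ge a-\epsilon$ with $0<\epsilon\le\frac1{16}$. We use sizes $k_j\in[1,2]$ and costs
\[
C_j=\frac1e-\frac{k_j}6+\nu k_j^2,\qquad\text{where }0\le\nu\le\frac1{32}.
\]
These costs are positive. For the vectors of Lemma~\ref{lem:transfer}, put
\[
Y_j=\sum_iy^j_i,\qquad S_j=\sum_ik_iy^j_i,\qquad W_j=\sum_i(k_i-k_j)^2y^j_i.
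\]
Substituting the costs into (b) gives
\[
\Bigl(e^{-Y_j}+\frac{Y_j-2}e\Bigr)+\frac{k_j-S_j}6+\nu\Bigl(\sum_ik_i^2y^j_i-k_j^2\Bigr)\ \le\ \epsilon.
\]
The first bracket and its derivative vanish at $Y_j=1$. Since $Y_j\le S_j\le2$, that bracket is at least $e^{-2}(Y_j-1)^2/2\ge(Y_j-1)^2/16$. The last bracket equals $W_j-2k_j(k_j-S_j)-k_j^2(Y_j-1)$. Therefore
\begin{equation}\label{eq:star}
\frac{(Y_j-1)^2}{16}-\nu k_j^2(Y_j-1)+\Bigl(\frac16-2\nu k_j\Bigr)(k_j-S_j)+\nu W_j\ \le\ \epsilon.
\end{equation}
The last two terms on the left are non-negative.

\spara{Part (ii).} Take $\nu=0$ and the two sizes $k_1=1$ and $k_2=1+\delta$, with $\delta=1/(2r)$. By~\eqref{eq:star}, $|Y_j-1|\le4\sqrt\epsilon$ and $0\le k_j-S_j\le6\epsilon\le2\sqrt\epsilon$. Since $\delta y^j_1=(1+\delta)Y_j-S_j$,
\[
\delta(y^1_1-y^2_1)=(1+\delta)(Y_1-Y_2)+S_2-S_1\ \ge\ \delta-14\sqrt\epsilon.
\]
By (c), $y^1_1-y^2_1\le r\delta=\frac12$. Hence $\sqrt\epsilon\ge\delta/28=1/(56r)$.

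\spara{Part (iii).} Take $\nu=\sqrt\epsilon/8$ and the $4r+1$ sizes $1,\,1+\frac1{4r},\,\dots,\,2$. The first two terms of~\eqref{eq:star} sum to at least $-64\nu^2=-\epsilon$. Hence $W_j\le2\epsilon/\nu=16\sqrt\epsilon$. Distinct sizes differ by at least $1/(4r)$, so
\[
\sum_{i\ne j}y^j_i\ \le\ 16r^2W_j\ \le\ 256r^2\sqrt\epsilon.
\]
If $Y_j<1$, then every term of~\eqref{eq:star} is non-negative. So $Y_j\ge1-4\sqrt\epsilon$ in all cases.

Suppose that $\sqrt\epsilon\le1/(2048r^2)$. Then $y^j_j\ge\frac34$ and $y^{j+1}_j\le\frac18$, so each of the $4r$ numbers $D_j$ is at least $\frac58$. Their sum is at least $\frac52r$, whereas (c) allows only $2r$. This contradiction completes the proof. \qed

\end{document}
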